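\documentclass[aps,prd,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\avg}[1]{\langle #1\rangle_\psi}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Element-wise Density Matrix Exponentiation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The kernel of an infinitely wide neural network is built from the covariance matrix of the data by element-wise operations.
Zhao, Pozas-Kerstjens, Rebentrost and Wittek based a quantum algorithm for such networks on the theorem that $\mathcal{O}(N^2t^2/\epsilon)$ copies of a state suffice to evolve, for time $t$ and to accuracy $\epsilon$, under an order-$N$ polynomial in its Hadamard and diagonal outer products.
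We prove this theorem from one observation about subscripts and the scalar inequality $|e^{-\ii u}-1+\ii u|\le u^2/2$.
The proof needs no recursive construction of operators, no commutator expansion and no product formula.
It gives the stronger bound of $N\lceil 4\lambda^2t^2/\epsilon\rceil$ copies in diamond norm, where $\lambda$ is the sum of the absolute values of the coefficients.
This bound is optimal in the worst case up to a constant factor.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian inference with a deep neural network reduces, in the limit of infinite width, to Gaussian process regression~\cite{lee}.
Each entry of the resulting kernel depends on three entries of the covariance matrix of the data: the one in the same position, and the two diagonal entries in its row and column.
Polynomial approximations of the kernel therefore involve element-wise products in place of matrix products.

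On a quantum computer, a covariance matrix can be stored as a density matrix $\rho$, and copies of $\rho$ can generate the evolution $e^{-\ii\rho t}$~\cite{lmr}.
Zhao, Pozas-Kerstjens, Rebentrost and Wittek extended this technique to element-wise polynomials of $\rho$~\cite[Theorem~1]{zprw}; see also Ref.~\cite[Chapter~7]{thesis}.
Their argument treats two basic products separately, builds a modified swap operator for each longer product by recursion, simulates each monomial, and joins the simulations with the Lie product formula.
Element-wise operations have since been studied in other models, including weighted states~\cite{holmes} and block encodings~\cite{rossi}.

In this paper we give a short proof of their theorem that treats the whole polynomial at once.
We write down a single Hamiltonian of small norm whose average over $N$ copies of $\rho$ is the polynomial, and we follow one Kraus operator of the evolution that it generates.
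The complete proof is Section~\ref{sub:proof}, which uses only basic linear algebra.
Section~\ref{sec:resources} contains complements that the proof does not need.

\section{Background}

We first fix the statement to be proved (Section~\ref{sub:poly}) and then describe the earlier methods closest to ours (Section~\ref{sub:dme}).

\subsection{Element-wise polynomials}
\label{sub:poly}

The Hadamard product and the diagonal outer product of $d\times d$ matrices are defined by
\begin{equation}
(A\odot B)_{jk}=A_{jk}B_{jk},\quad (A\oslash B)_{jk}=A_{jj}B_{kk}.
\label{eq:rules}
\end{equation}
A \emph{monomial} of order $r\ge1$ combines $r$ factors of $\rho$ by these products, in any order and with any bracketing.
We consider finite sums of monomials of order at most $N$,
\begin{equation}
P=\sum_a c_aM_a(\rho),\qquad \lambda=\sum_a|c_a|.
\label{eq:P}
\end{equation}
A constant term can be added without using more copies (Section~\ref{sub:extras}).

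Theorem~1 of Ref.~\cite{zprw} concerns sums with one monomial of each order.
It asserts that $\mathcal{O}(N^2t^2/\epsilon)$ copies of an unknown state $\rho$ suffice to apply the unitary $e^{-\ii Pt}$ to a target state $\sigma$ with error $\epsilon$ in operator norm.
For this evolution to be unitary at all times $P$ must be Hermitian, and we assume so throughout.
The individual monomials need not be Hermitian.
The size of the coefficients is left implicit in Ref.~\cite{zprw}.
It must enter the bound, since rescaling them rescales $t$, and we keep track of it through $\lambda$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm.
We bound the error of the output in trace norm, and allow $\sigma$ to include a reference system on which all operators act as the identity.
This is accuracy in diamond norm, and it implies accuracy of the output in operator norm.

\subsection{Density matrix exponentiation}
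\label{sub:dme}

In the protocol of Lloyd, Mohseni and Rebentrost~\cite{lmr}, the target interacts briefly with one copy of $\rho$ after another through the swap Hamiltonian.
Kimmel \emph{et al.}~\cite{kimmel} showed that its cost is optimal and extended it to polynomials in the ordinary matrix product.
Go \emph{et al.}~\cite{go} gave a non-asymptotic error analysis by summing a series of nested commutators.

For a general interaction $H$, rapid collisions with fresh ancillas generate evolution under the average of $H$ in the ancilla state~\cite{layden}.
Wei \emph{et al.}~\cite[Theorem~2]{wei} use this mechanism to exponentiate any Hermitian-preserving linear map of $\rho$ with $\mathcal{O}(\|H\|^2t^2/\epsilon)$ copies, where $H$ is the partially transposed Choi matrix of the map.
Their result leaves $\|H\|$ to be bounded in each application, and this norm can grow with $d$.

Our Lemma~\ref{lem:rounds} is their estimate with an explicit constant.
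We prove it by the argument familiar from quantum Zeno dynamics~\cite{zeno}, which is an operator version of the characteristic-function proof of the law of large numbers.

\section{Simulation with a single Hamiltonian}

\subsection{The protocol}
\label{sub:protocol}

Call $N$ copies of $\rho$ a \emph{block}, and let $H$ be a Hamiltonian on a block and the target.
The protocol has $m$ rounds.
Each round applies $e^{-\ii Ht/m}$ to a fresh block and the target, and then discards the block.

For the analysis, let $\ket{\psi}$ be a purification of $\rho^{\otimes N}$.
The protocol never acts on the purifying system, so we may suppose that every block starts in $\ket{\psi}$.
For an operator $X$ on a block and the target, define an operator on the target by
\begin{equation*}
\avg{X}=(\bra{\psi}\otimes I)\,X\,(\ket{\psi}\otimes I).
\end{equation*}
This average is linear, commutes with taking adjoints, and satisfies
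\begin{equation}
\|\avg{X}\|\le\|X\|,\qquad \avg{Y\otimes Z}=\tr(\rho^{\otimes N}Y)\,Z.
\label{eq:avg}
\end{equation}

\subsection{Proof of the theorem}
\label{sub:proof}

Lemma~\ref{lem:H} chooses $H$, Lemma~\ref{lem:rounds} bounds the error of the protocol, and Theorem~\ref{thm:main} follows at once.

\begin{lemma}\label{lem:H}
There is a Hermitian $H$, independent of $\rho$, with $\|H\|\le\lambda$ and $\avg{H}=P$.
\end{lemma}

\begin{proof}
Expanding the $(j,k)$ entry of an order-$r$ monomial $M$ by Eq.~\eqref{eq:rules} gives
\begin{equation*}
M_{jk}=\rho_{x_1y_1}\cdots\rho_{x_ry_r}=\bra{x}\rho^{\otimes r}\ket{y},
\end{equation*}
where $x=x(j,k)$ and $y=y(j,k)$ are strings of $j$'s and $k$'s.
\emph{Both rules in Eq.~\eqref{eq:rules} preserve the first and the last subscript}, so $x_1=j$ and $y_r=k$.
On the first $r$ copies in the block and the target, put
\begin{equation}
W=\sum_{j,k}\ket{y}\bra{x}\otimes\ket{j}\bra{k}=\sum_{j,k}\ket{y,j}\bra{x,k}.
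\label{eq:W}
\end{equation}
Then $\avg{W}=M$ by Eq.~\eqref{eq:avg}.
Each of the labels $(x,k)$ and $(y,j)$ determines the pair $(j,k)$.
Hence the bras in the last sum are orthonormal, as are the kets, and $\|W\|=1$.
Writing $W_a$ for the operator of $M_a$, take
\begin{equation}
H=\frac12\sum_a\bigl(c_aW_a+\bar c_aW_a^\dagger\bigr).
\label{eq:H}
\end{equation}
Then $\|H\|\le\lambda$ and $\avg{H}=(P+P^\dagger)/2=P$.
\end{proof}

\begin{lemma}\label{lem:rounds}
Let $H$ be Hermitian with $\|H\|\le\lambda$ and $\avg{H}=P$, and let $U=e^{-\ii Pt}$.
The output $\sigma'$ of the $m$-round protocol on any input $\sigma$ satisfies
\begin{equation*}
\|\sigma'-U\sigma U^\dagger\|_1\le4\lambda^2t^2/m.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\delta=t/m$, $\eta=\lambda^2t^2/m$ and $A=\avg{e^{-\ii H\delta}}$.
Both $H$ and $P$ have norm at most $\lambda$.
Applying $|e^{-\ii u}-1+\ii u|\le u^2/2$ to the eigenvalues of $H\delta$ and $P\delta$, and using Eq.~\eqref{eq:avg}, we see that $A$ and $e^{-\ii P\delta}$ are each within $\lambda^2\delta^2/2$ of $I-\ii P\delta$.
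Both have norm at most one, so replacing one factor at a time gives
\begin{equation}
\|A^m-U\|\le m\,\|A-e^{-\ii P\delta}\|\le m\lambda^2\delta^2=\eta.
\label{eq:kraus}
\end{equation}

Now trace out the $m$ purified blocks in an orthonormal basis containing $\ket{\psi}^{\otimes m}$.
Each block meets the target only once, so this basis vector yields the Kraus operator $A^m$. Thus
\begin{equation*}
\sigma'=A^m\sigma(A^m)^\dagger+R,\qquad R\ge0.
\end{equation*}
By Eq.~\eqref{eq:kraus}, the first term is within $2\eta$ of $U\sigma U^\dagger$ in trace norm.
In particular its trace is at least $1-2\eta$, so $\|R\|_1=\tr R\le2\eta$.
The total error is at most $4\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the polynomial $P$ in Eq.~\eqref{eq:P} be Hermitian, and let $t\in\mathbb{R}$ and $\epsilon>0$.
There is a quantum algorithm, independent of $\rho$ and $\sigma$, that applies $e^{-\ii Pt}$ to $\sigma$ with error at most $\epsilon$ in diamond norm using
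\begin{equation*}
N\left\lceil4\lambda^2t^2/\epsilon\right\rceil
\end{equation*}
copies of $\rho$.
In particular, with one monomial of each order and $\sum_r|c_r|^2=\mathcal{O}(1)$, it uses $\mathcal{O}(N^2t^2/\epsilon)$ copies.\footnote{As in Ref.~\cite{zprw}, the $\mathcal{O}$ notation ignores the rounding of the number of rounds up to an integer.}
\end{theorem}

\begin{proof}
If $\lambda t=0$ there is nothing to do.
Otherwise take $H$ from Lemma~\ref{lem:H} and $m=\lceil4\lambda^2t^2/\epsilon\rceil$ in Lemma~\ref{lem:rounds}.
The last claim follows from the Cauchy--Schwarz inequality $\lambda^2\le N\sum_r|c_r|^2$.
\end{proof}

\subsection{Relation to the original argument}

Up to an adjoint, Eq.~\eqref{eq:W} is a closed form of the modified swap operators that Ref.~\cite{zprw} constructs recursively.
The observation on the first and last subscripts replaces that recursion and its two base cases.
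It also explains why the cost is independent of $d$.
For the transpose, whose $(j,k)$ entry is $\rho_{kj}$, the observation fails, and Eq.~\eqref{eq:W} becomes $\sum_{j,k}\ket{j,j}\bra{k,k}$, of norm $d$.

Summing the terms before exponentiating removes the product formula.
Taking the Hermitian part in Eq.~\eqref{eq:H} also repairs a step of the original argument.
The operator $\sum_{j,k}\ket{j}\bra{j}\otimes\ket{k}\bra{k}\otimes\ket{k}\bra{j}$, used there as the Hamiltonian for $\oslash$, is not Hermitian when $d\ge2$.

\section{Resource requirements}
\label{sec:resources}

We now check that the simpler protocol keeps the features needed in Gaussian process regression, and that the dependence on the coefficients in Theorem~\ref{thm:main} is necessary.

\subsection{Sparsity, control and constant terms}
\label{sub:extras}

Each $W_a$ has at most one nonzero entry in any row or column.
To locate it, one reads $j$ and $k$ from the label and checks the remaining symbols.
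With $L$ monomials, $H$ is therefore $2L$-sparse, and the sparse simulation methods~\cite{bck} invoked in Ref.~\cite{zprw} apply to it.
The controlled evolution required by phase estimation follows from Lemma~\ref{lem:rounds} applied to $\ket{1}\bra{1}\otimes H$, with the control qubit counted as part of the target.

To add a known Hermitian matrix $C$ to $P$, such as a multiple of the all-ones matrix, run the protocol with $H+C$, where $C$ acts on the target.
For Hermitian $X$, Duhamel's formula applied twice shows that $e^{-\ii(C+X)\delta}$ is within $\|X\|^2\delta^2/2$ of
\begin{equation*}
e^{-\ii C\delta}-\ii\int_0^\delta e^{-\ii C(\delta-s)}Xe^{-\ii Cs}\,ds.
\end{equation*}
The average of this expression for $X=H$ is the same expression for $X=P$.
Hence Eq.~\eqref{eq:kraus} and the rest of the proof hold for $P+C$ with the same $\lambda$, however large $C$ is.

\subsection{Optimality of the number of copies}

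The following lower bound adapts the state-discrimination argument of Ref.~\cite[Theorem~5]{kimmel}.

\begin{proposition}\label{prop:lower}
Let $P=c\sum_{r=1}^N\rho^{\odot r}$ with $c>0$, so that $\lambda=cN$.
Let $0<\epsilon\le1/4$ and $\lambda t\ge70\epsilon$.
Suppose that an algorithm uses $n$ copies of $\rho$ and outputs $e^{-\ii Pt}\sigma e^{\ii Pt}$ to within $\epsilon$ in operator norm, for all single-qubit states $\rho$ and $\sigma$.
Then $n=\Omega(N\lambda^2t^2/\epsilon)$.
\end{proposition}

\begin{proof}
For a difference of qubit states, the operator norm equals the trace distance $\frac12\|\cdot\|_1$.
Running the algorithm $q=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$ times therefore simulates time $T=qt$ to trace distance $1/4$.
Note that $\lambda T\ge70/8>e\pi$.

For $\rho_\theta=\mathrm{diag}(\cos^2\theta,\sin^2\theta)$ the matrix $P$ is diagonal. Put $g(\theta)=P_{00}-P_{11}$, so that $g(0)=\lambda$.
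At $\theta_0=\arcsin N^{-1/2}\le\pi/(2\sqrt N)$ we have
\begin{equation*}
g(\theta_0)\le c\sum_{r=1}^Ne^{-r/N}\le\lambda(1-1/e).
\end{equation*}
By continuity, $[0,\theta_0]$ contains $\lfloor\lambda T/(e\pi)\rfloor\ge\lambda T/(2e\pi)$ consecutive intervals across each of which $Tg$ falls by exactly $\pi$.
One of them, $[\theta,\theta']$, has length $\Delta\le e\pi^2/(\sqrt N\lambda T)$.

The ideal evolutions for $\rho_\theta$ and $\rho_{\theta'}$ send $(\ket{0}+\ket{1})/\sqrt2$ to orthogonal states.
The simulated outputs are thus at trace distance at least $1/2$.
But they are produced from $qn$ copies of two states that have purifications with overlap $\cos\Delta$, so
\begin{equation*}
\tfrac12\le\sqrt{1-\cos^{2qn}\Delta}\le\sqrt{qn}\,\Delta.
\end{equation*}
This gives $n\ge qN\lambda^2t^2/(4e^2\pi^4)\ge N\lambda^2t^2/(32e^2\pi^4\epsilon)$.
\end{proof}

Take $c=1/N$, $N^{-1/2}$ and $1$ in turn.
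With one monomial of each order, the worst-case cost for $t\ge1$ and small $\epsilon$ is
\begin{align*}
\Theta(Nt^2/\epsilon)&\quad\text{if }\textstyle\sum_r|c_r|\le1,\\
\Theta(N^2t^2/\epsilon)&\quad\text{if }\textstyle\sum_r|c_r|^2\le1,\\
\Theta(N^3t^2/\epsilon)&\quad\text{if }\textstyle\max_r|c_r|\le1.
\end{align*}
In particular, no algorithm attains $\mathcal{O}(N^2t^2/\epsilon)$ with an absolute constant when the coefficients are only bounded individually.
The choice $c=N^{-1/p}$ likewise excludes every normalization $\sum_r|c_r|^p\le1$ with $p>2$.
Theorem~\ref{thm:main} thus gives the bound of Ref.~\cite{zprw} under the weakest normalization of this kind for which it holds.

\section{Conclusions}

Element-wise density matrix exponentiation rests on two elementary facts.
Hadamard and diagonal outer products preserve the outer subscripts, so every monomial is the average of an operator of norm one.
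A short evolution is linear in its Hamiltonian up to a quadratic error, so averaging and exponentiating almost commute.
Together they prove the main theorem of Ref.~\cite{zprw} in diamond norm, with an explicit number of copies that is optimal in the worst case up to a constant factor.
For a particular network kernel, the cost is then bounded in terms of the order and the coefficients of the polynomial chosen to approximate it, a choice that we have not studied here.

\begin{thebibliography}{99}

\bibitem{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein,
\emph{Deep neural networks as Gaussian processes},
International Conference on Learning Representations (2018), arXiv:1711.00165.

\bibitem{lmr}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost,
\emph{Quantum principal component analysis},
Nat. Phys. \textbf{10}, 631 (2014).

\bibitem{zprw}
Z.~Zhao, A.~Pozas-Kerstjens, P.~Rebentrost, and P.~Wittek,
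\emph{Bayesian deep learning on a quantum computer},
Quantum Mach. Intell. \textbf{1}, 41 (2019), arXiv:1806.11463.

\bibitem{thesis}
Z.~Zhao,
\emph{Quantum statistical inference},
Ph.D. thesis (2018), arXiv:1812.04877.

\bibitem{holmes}
Z.~Holmes, N.~Coble, A.~T. Sornborger, and Y.~Suba\c{s}{\i},
\emph{On nonlinear transformations in quantum computation}
(2021), arXiv:2112.12307.

\bibitem{rossi}
Z.~M. Rossi and R.~Sarkar,
\emph{Quantum element-wise transforms}
(2026), arXiv:2606.06456.

\bibitem{kimmel}
S.~Kimmel, C.~Y.-Y. Lin, G.~H. Low, M.~Ozols, and T.~J. Yoder,
\emph{Hamiltonian simulation with optimal sample complexity},
npj Quantum Inf. \textbf{3}, 13 (2017), arXiv:1608.00281.
Theorem numbers refer to the arXiv version.

\bibitem{go}
B.~Go, H.~Kwon, S.~Park, D.~Patel, and M.~M. Wilde,
\emph{Sample-based Hamiltonian and Lindbladian simulation: Non-asymptotic analysis of sample complexity}
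(2024), arXiv:2412.02134.

\bibitem{layden}
D.~Layden, E.~Mart\'in-Mart\'inez, and A.~Kempf,
\emph{Universal scheme for indirect quantum control}
(2015), arXiv:1506.06749.

\bibitem{wei}
F.~Wei, Z.~Liu, G.~Liu, Z.~Han, X.~Ma, D.-L. Deng, and Z.~Liu,
\emph{Realizing non-physical actions through Hermitian-preserving map exponentiation}
(2023), arXiv:2308.07956.

\bibitem{zeno}
P.~Facchi and S.~Pascazio,
\emph{Quantum Zeno dynamics: mathematical and physical aspects},
J. Phys. A \textbf{41}, 493001 (2008), arXiv:0903.3297.

\bibitem{bck}
D.~W. Berry, A.~M. Childs, and R.~Kothari,
\emph{Hamiltonian simulation with nearly optimal dependence on all parameters},
Proceedings of FOCS (2015), pp.~792--809, arXiv:1501.01715.

\end{thebibliography}

\end{document}
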